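# An O(n log n)-Time ε-Approximation Algorithm for Geometric Bipartite Matching with Power Costs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a dimension $d$, an $L_p$-norm, and a real exponent $q\ge1$. Given $A,B\subset\mathbb R^d$ with $|A|=|B|=n$ and $\varepsilon\in(0,1)$, we compute a perfect matching whose sum of $q$th powers of edge lengths is at most $1+\varepsilon$ times the minimum. The algorithm is deterministic and takes $O(n\log n+n\,\mathrm{poly}(1/\varepsilon))$ time on a real RAM, where the degree of the polynomial depends on $d$ and $q$. The spread of the points is arbitrary. For fixed $\varepsilon$, this matches the $\Omega(n\log n)$ lower bound for algebraic algorithms. The algorithm learns good local assignments in groups of polylogarithmically many points, and coordinates the groups through a flow network of sublinear size.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.2.2 [Graph Theory]

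**General Terms:** Algorithms, Theory

**Keywords:** Matching, Wasserstein distance, approximation algorithms

## 1. INTRODUCTION

Let $A$ and $B$ be sets of $n$ points each in $\mathbb R^d$, let $\|\cdot\|$ be an $L_p$-norm, and let $1\le q<\infty$. We treat $d$, $p$ and $q$ as constants. A perfect matching $M\subseteq A\times B$ has cost
$$w(M)=\sum_{(a,b)\in M}\|a-b\|^q .$$
We write $M^*$ for a cheapest perfect matching and $\mathrm{OPT}=w(M^*)$, and call $M$ *ε-approximate* if $w(M)\le(1+\varepsilon)\mathrm{OPT}$. The case $q=1$ is ordinary geometric bipartite matching, and $q=2$ is root-mean-square (RMS) matching. In general, $(\mathrm{OPT}/n)^{1/q}$ is the $q$-Wasserstein distance. We use a real RAM with integer words of logarithmic length, on which distances and their powers take unit time.

**Previous work.** For $q=1$, Sharathkumar and Agarwal [25] gave a Monte Carlo algorithm with running time $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$. Later work made this bound deterministic [2], lowered it [3], and extended it to transportation [19] and to matching with penalties [22]. Fox and Lu [13] obtain $O(n\varepsilon^{-d-2}\log^5n\log\log n)$ deterministically. The best published dependence on $n$ that we know is the $O(n\varepsilon^{-2d-5}\log n\,(\log\log n)^{2d+5})$ bound of Agarwal et al. [4]. Their algorithm is Monte Carlo and assumes polynomial spread.

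For $q>1$ the cost is not a metric. Even a coincident pair $a=b$ cannot be discarded, because it may serve as a stepping stone. Lahn and Raghvendra [20] gave an $n^{5/4}\mathrm{poly}(\log n,1/\varepsilon)$-time algorithm for planar RMS matching. A standard reduction (Lemma 2) and almost-linear minimum-cost flow [7, 10] give $n^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ time for every $q$. With the near-linear flow algorithm announced in [30], the same reduction gives $n\,\mathrm{poly}(\log n,1/\varepsilon)$. We do not use [30].

**Our results.** We obtain the optimal dependence on $n$ for every fixed exponent.

**THEOREM 1.** *Fix $d$, an $L_p$-norm, and $1\le q<\infty$. Given $A,B\subset\mathbb R^d$ with $|A|=|B|=n$ and $\varepsilon\in(0,1)$, an ε-approximate matching can be computed deterministically in $O(n\log n+n\,\mathrm{poly}(1/\varepsilon))$ time.*

An ε-approximate matching reveals whether $A=B$, which requires depth $\Omega(n\log n)$ in algebraic computation trees [6]. Our algorithm applies only arithmetic operations and comparisons to the input coordinates, so this bound applies to it. We claim no improvement in the exponent of $1/\varepsilon$.

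Lemma 1 reduces Theorem 1 to the following special case.

**THEOREM 2.** *The conclusion of Theorem 1 holds when $A\cup B$ consists of $2n$ distinct points of $\{0,\dots,\Delta-1\}^d$ with $\Delta=\mathrm{poly}(n/\varepsilon)$.*

The proof has three parts.

- We describe a change to the current matching by letting each point choose a pair of grid cells. The choices may be unbalanced. If an undirected flow of small convex cost absorbs the imbalance, they can be turned into a matching with no logarithmic loss (Sections 2, 3).
- We find good choices by multiplicative weights, driven by approximate dual solutions as in [4, 26, 29]. Applied directly, this needs $\Omega(\log n)$ passes over the points. Instead, each small group of points proposes one local change, and a small global problem decides how much of each proposal to accept. Then $\mathrm{poly}(\log\log n,1/\varepsilon)$ passes suffice (Section 4).
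- We solve the global problem with a hierarchy of vertex sparsifiers for convex-cost flows (Section 5).

From [25] we take the shifted quad-tree, the grouping of edges by pairs of cells, and the use of a small charge per edge to bound total path length. Other sources are credited where they are used.

## 2. APPROXIMATING THE COST

We assume that $\varepsilon$ is a sufficiently small power of $1/2$ and aim for the ratio $1+O(\varepsilon)$. The letter $\gamma$ denotes an arbitrarily small positive constant. A number is *$\kappa$-bit* if it is a multiple of $2^{-\kappa}$ of absolute value at most $2^\kappa$. We use two known tools.

**(T1)** A minimum-cost flow on $m\le2^\kappa$ arcs with $\kappa$-bit data can be computed deterministically in $m^{1+\gamma}\mathrm{poly}(\kappa)$ time [7, Theorem 1.1]. Optimal dual variables are residual distances from an added root. They are found by one more call, which sends a unit from the root to every vertex and so uses only shortest paths.

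**(T2)** Dynamic trees perform the following tasks on $m$ edges in $O(m\log m)$ time [16, 27].

- They decompose an acyclic flow with $t$ sinks, whose sources have no inflow, into at most $m+t$ paths, reporting endpoints and amounts.
- They push flow around cycles until the non-integral edges form a forest. Each value stays between its floor and ceiling, and a given linear cost does not increase.

**LEMMA 1.** *In $O(n\log(n/\varepsilon))$ time we can find a matching of cost $0$ or reduce the problem to an instance of Theorem 2.*

PROOF. Sort the coordinates on each axis. Call $t\ge0$ *good* if cutting every axis at its gaps longer than $t$ yields boxes that each contain equally many points of $A$ and $B$. A test takes $O(n)$ time by radix sorting, so binary search among the gaps finds the least good $t$. If $t=0$, then $A=B$.

Otherwise every perfect matching has an edge of length at least $t$. Matching inside the boxes then gives $t\le\mathrm{OPT}^{1/q}\le2dn^2t$. Shorten every gap longer than $8dn^2t$ to that length. No near-optimal matching crosses such a gap, before or after the change.

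Round the points, by binary search, to a grid of side $\varepsilon t/n$. Refine the grid by a factor $2n$ and offset each point by its index, so that the points are distinct. For every $M$, this changes $w(M)^{1/q}$ by $O(\varepsilon t)$. ∎

**Hubs.** Fix nested grids, one for each side length $2^i$. A *scale* is a power of two. A *hub* $z$ of scale $\ell_z$ is a pair $(X,Y)$ of cells of side $\varepsilon\ell_z$ at distance at most $\ell_z$. It *contains* the points of $A\cap X$ and $B\cap Y$. The set $X\cup Y$ has diameter at most $3\ell_z$, and each point lies in $O(\varepsilon^{-d})$ hubs of each scale. Let $D_z$ be the supremum of the distances between $X$ and $Y$. Every pair $(a,b)$ lies in a hub $z$ of each scale $\ell\ge\|a-b\|$, and
$$\|a-b\|^q\le D_z^q\le\|a-b\|^q+O(\varepsilon\ell^q).\tag{1}$$

**LEMMA 2.** *An ε-approximate matching of $s$ pairs can be computed in $s^{1+\gamma}\mathrm{poly}(1/\varepsilon)$ time.*

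PROOF. After Lemma 1, only $O(\log(s/\varepsilon))$ scales are needed. For each hub $z$ and the points it contains, create arcs $a\to z$ of cost $D_z^q$, suitably rounded, and arcs $z\to b$ of cost $0$. Apply (T1) and (1). ∎

**The quad-tree.** Put $\mu=\varepsilon^{-1}\log n$ and $\delta=1/(d+1)$. Let $S$ be $\mu^{c_0}$ rounded up to a power of two, where the large constant $c_0$ is chosen in Section 4. *The degree of every factor written $\mathrm{poly}(\mu)$ is independent of $c_0$.* If $S\ge2n$, we apply Lemma 2 to the whole input. So assume $S<2n$, which gives $\log\Delta=O(\log n)$.

Let $s_j=S^{2^j}$. For a cell $R$, let $3R$ be the concentric cube with three times its side. The *$j$-cell* of a point is the largest cell $R$ containing it, within a fixed root cell, such that $3R$ holds at most $s_j$ input points. For each side length, only $O(n/s_j)$ cells fail this condition. Hence there are $O(1+n\log n/s_j)$ $j$-cells.

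The $0$-cells are called *leaves*. Let $\Lambda_R$ be the side of a cell $R$, and $\Lambda_x$ the side of the leaf of $x$. More than $S$ points lie within $L_\infty$-distance $4\Lambda_y$ of any input point $y$, so
$$\Lambda_x\le4\Lambda_y+\|x-y\|_\infty.\tag{2}$$

Consider a graph in which each edge is *owned* by an input point and each vertex has one of $O(\log n)$ scales. The graph is *local* if:

- each point owns $\mathrm{poly}(\mu)$ edges;
- the owners of the edges at a vertex of scale $\ell$ are within $3\ell$ of one another;
- the edges owned in any cube of side $\ell$ meet $\mathrm{poly}(\mu)$ vertices of scale $\ell$.

A *boundary vertex* of a cell meets both an edge owned inside the cell and an edge owned outside it.

**LEMMA 3.** *In $O(n\log n)$ time we can shift the grids and find all $j$-cells so that the following holds. For every local graph and every $j$, the numbers of boundary vertices of the $j$-cells sum to at most $\mathrm{poly}(\mu)\,n/s_j^\delta$.*

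PROOF. Only indices with $s_j<2n$ matter. Following Chan [9], take an odd $N=\Theta(\sqrt n)$ and the least $k$ with $2^k\ge\Delta$. Consider the $N$ shifts by $-i2^k/N$ along all axes, $0\le i<N$, with a root of side $2^{k+1}$.

A point is *$j$-exposed* if, for some $k'\le k$, it lies within $2^{k'}/s_j^\delta$ of the boundary of its cell of side $2^{k'}$. Modulo $2^{k'}$, the shifts run through all multiples of $2^{k'}/N$. So a given triple (point, axis, $k'$) causes $j$-exposure for an $O(s_j^{-\delta})$ fraction of the shifts. This remains true if positions are known only up to $2^{k'}/N$.

Build a histogram with $N$ buckets for each axis and each $k'$. Prefix sums then bound the number of $j$-exposures for all shifts and all $j$, in $O(n\log n)$ total time. Choose the shift minimizing the sum of these bounds weighted by $s_j^\delta$. For each $j$, it leaves $O(n\log^2n/s_j^\delta)$ points $j$-exposed. The cells are found with one radix sort per side length.

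Let $v$ be a boundary vertex of scale $\ell$ of a $j$-cell $R$. If $3\ell\le\Lambda_R/s_j^\delta$, then a $j$-exposed point of $R$ owns an edge at $v$. Otherwise $R$ is covered by $O(s_j^{\delta d})$ cubes of side $\ell$, so $R$ has $\mathrm{poly}(\mu)s_j^{\delta d}$ such vertices. Summing over $R$ proves the bound, since $1-\delta d=\delta$. ∎

**Clusters.** Give each point $x$ the closed grid cell of side $\Lambda_x/(8S)$ that contains it. The points in one connected component of the union of these cells form a *cluster*.

**(C1)** A cluster has at most $S$ points. Their values $\Lambda_x$ agree within a factor $6$, and its diameter is $O(\Lambda_x)$.

**(C2)** If $x$ and $y$ are in different clusters, then $\|x-y\|\ge\Lambda_x/(33S)$.

For (C1), start at the point $x$ of the cluster with the largest $\Lambda_x$. Any $S$ steps between touching cells stay within $L_\infty$-distance $\Lambda_x/4$ of $x$, where there are at most $S$ points. Now apply (2). For (C2), the two cells are at least $\min(\Lambda_x,\Lambda_y)/(8S)$ apart, and (2) applies again. Touching cells have comparable sides, so $O(n)$ dictionary searches find all clusters.

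The next lemma lets us ignore scales far below $\Lambda_x$.

**LEMMA 4.** *From a perfect matching $M_0$ we can compute, in $nS^\gamma\mathrm{poly}(1/\varepsilon)$ time, a perfect matching $M$ of cost $C\le2w(M_0)$ with the following property. Some perfect matching $M'$ satisfies $w(M')\le\mathrm{OPT}+\varepsilon C$ and*
$$\sum_{x:\,M'(x)\ne M(x)}(\Lambda_x/S^2)^q=O(C),$$
*where $M(x)$ denotes the partner of $x$ in $M$.*

PROOF. In each cluster, use Lemma 2 to rematch the pairs of $M_0$ that lie inside it. Call the result $M$. Let $M'$ agree with $M$ on the cycles of $M\oplus M^*$ that lie inside a cluster, and with $M^*$ elsewhere. Switching all those cycles improves $M$ by at most $\varepsilon C$, because $M$ is ε-approximate inside each cluster. Thus $w(M')\le\mathrm{OPT}+\varepsilon C$.

If $M'(x)\ne M(x)$, then some edge of $M\cup M^*$ leaves the cluster of $x$. Let $t$ be its length. By (C1) and (C2), the cluster contributes $S\cdot O(t/S)^q=O(t^q)$ to the sum. Each edge is charged at most twice. ∎

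## 3. CLASSIFYING POINTS AND THEIR OPTIONS

**Networks.** Let $r=\lceil2q\rceil$. Let $\psi$ be the convex piecewise-linear function through $(0,0)$ and the points $(2^i,2^{ir})$, $i\ge0$. It satisfies
$$\max(x,x^r)\le\psi(x)\le2^r(1+x^r),\qquad\psi(2x)\le2^r\psi(x).$$

A *network* is an undirected multigraph with lengths $c_e>0$ and capacities $u_e>0$. A flow $f$ has net inflow vector $\partial f$, and vectors of this form are *demands*. Capacities may be exceeded, at the cost
$$\Psi(f)=\sum_ec_eu_e\,\psi(|f_e|/u_e).$$
For a vector $\rho$ and a vertex *potential* $\phi$, define
$$\mathrm{opt}(\rho)=\min_{\partial f=\rho}\Psi(f),\qquad E(\phi)=\max_f\big(\langle\phi,\partial f\rangle-\Psi(f)\big),\qquad\mathrm{val}(\phi,\rho)=\langle\phi,\rho\rangle-E(\phi).$$
We set $\mathrm{opt}(\rho)=\infty$ if $\rho$ is not a demand. Clearly $\mathrm{val}(\phi,\rho)\le\mathrm{opt}(\rho)$. The function $E$ is a sum of nonnegative convex terms, one per edge. The term of $e$ vanishes if $\phi$ changes by at most $c_e$ across $e$. We use three properties.

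**(N1)** $\Psi(tf)\le(2t)^r\Psi(f)$ for $t\ge1$, and $\Psi(f+g)\le2^r(\Psi(f)+\Psi(g))$. The same holds for $\mathrm{opt}$.

**(N2)** $|\langle\phi,\partial f\rangle|\le tE(\phi)+(2/t)^r\Psi(f)$ for $0<t\le1$. Only the terms of $E$ on the support of $f$ are needed.

**(N3)** In a $\kappa$-bit network with at most $2^\kappa$ edges, there is a $Q=2^{O(\kappa)}$ such that $\mathrm{opt}(t\rho)=\Theta(t^r)\,\mathrm{opt}(\rho)$ whenever $\|\rho\|_1\ge Q$ and $t\ge1$.

Property (N1) follows from convexity and $\psi(2x)\le2^r\psi(x)$. For (N2), test $E$ with $\pm f/t$. For (N3), a flow routing such a $\rho$ costs much more than $\sum c_eu_e$. Its cost is therefore $\Theta(\sum c_eu_e(|f_e|/u_e)^r)$, which is homogeneous of degree $r$.

**Programs.** A *program* on a network is a collection of *blocks*. A block has a *default* with price $\pi_0\ge0$ and demand $0$. It also has *options* $j$, with prices $\pi_j>0$ and demands $\sigma_j$. A *choice* $\theta$ gives the options of each block nonnegative weights of total at most $1$, and the default receives the remaining weight. Write $\pi(\theta)$ and $\sigma(\theta)$ for the weighted sums of prices and demands. Let $\pi_\Sigma$ be the sum of all option prices.

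The program has *width* $W$ if:

- $\pi_0\le W\pi_j$ within each block;
- each option has a flow $f_j$ with $\partial f_j=\sigma_j$ and $\Psi(f_j)\le W\pi_j$;
- no edge is used by more than $W$ of these flows.

**The program of a matching.** Let $M$ and $C=w(M)$ be as in Lemma 4. For $(a,b)\in M$, let $\lambda_a=\lambda_b$ be the least scale that is at least $\max(\|a-b\|,(C/n)^{1/q})$. Then $\sum_x\lambda_x^q=O(C)$. The hub of this scale containing $a$ and $b$ is their *home*. A point $x$ is *short* if $\lambda_x\le\Lambda_x/\varepsilon$, and *long* otherwise.

Each leaf $R$ gets two extra vertices of scale $\Lambda_R/\varepsilon$, its *$A$-pool* and its *$B$-pool*. We set $D_z=0$ for a pool $z$. The price of a vertex $z$ is $D_z^q+\varepsilon\ell_z^q$ on side $A$ and $\varepsilon\ell_z^q$ on side $B$. Each block has members from one side, a home vertex, and destinations other than its home. Hub scales range up to a sufficiently large multiple of $\Delta$. There are three kinds of blocks.

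- A *fine block* has one short point $x$ as its member, and has the home of $x$. Its destinations are the pool of $x$ and the hubs containing $x$ with scale in $[\max(\lambda_x,\Lambda_x/S^2),\,\Lambda_x/\varepsilon]$.
- A *long block* consists of the long points that share a leaf, a side and a home. Its destinations are the hubs containing them whose scale is at least that of the home.
- A *pool block* consists of the short points that share a leaf $R$ and a side. Its home is their pool. Its destinations are the hubs containing them with scale above $\Lambda_R/\varepsilon$.

In the last two cases, the relevant cell of each hub covers the whole leaf.

In a block with $m$ members, a destination $z$ gives an option priced at $m$ times the price of $z$. Its demand is $m(\mathbf1_z-\mathbf1_{\rm home})$ on side $A$, and the negative of this on side $B$. The default price is $0$ for a pool block, and otherwise $m$ times the price of the home.

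The network $G$ has one edge $e$ per option, joining the home to $z$ and owned by a member. We put $\ell_e=\ell_z$ and $u_e=m$, and let $c_e$ be $\ell_e^q$ rounded up to a power of two. By construction, $G$ is local and the program has width $O(1/\varepsilon)$.

Let $G_R$ consist of the edges of the fine blocks of leaf $R$. It has $O(\varepsilon^{-d}\log S)$ edges per point, and it is an $O(\log S)$-bit network after rescaling lengths. Its *terminals* $T_R$ are the vertices it shares with the rest of $G$, which are pools or boundary vertices. By Lemma 3, the terminals and the non-fine edges together number $\mathrm{poly}(\mu)n/S^\delta$.

**LEMMA 5.** *There is a choice $\theta^*$, integral on the fine blocks, with $\sigma(\theta^*)=0$ and $\pi(\theta^*)\le\mathrm{OPT}+O(\varepsilon C)$.*

PROOF. Take $M'$ from Lemma 4. Pairs in $M\cap M'$ stay at home. For any other $(a,b)\in M'$, let $\ell$ be the least scale with
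$$\ell\ge\max(\|a-b\|,\ \lambda_a,\ \lambda_b,\ \Lambda_a/S^2,\ \Lambda_b/S^2).$$
Send both points to their common hub of scale $\ell$. A short point for which this scale is too large chooses its pool, and the pool block forwards one unit to the hub. All vertices remain balanced.

By (1), each pair pays $\|a-b\|^q+O(\varepsilon\ell^q)$, where $\ell$ is the scale it uses. Lemma 4 gives $\sum\ell^q=O(C)$. ∎

Conversely, a nearly balanced choice yields a matching. The last step of the next proof is a discrete counterpart of the comparison between Wasserstein distances and negative Sobolev norms [24], argued as in Hardy's inequality.

**LEMMA 6.** *Suppose that $\partial f=-\sigma(\theta)$, that $\pi(\theta)\le\mathrm{OPT}+O(\varepsilon C)$, and that $\Psi(f)=O(\varepsilon^{q(d+1)+1}C)$. Then a perfect matching of cost $\mathrm{OPT}+O(\varepsilon C)$ can be computed in $O(n+m_1\log S)+\mathrm{poly}(\mu)n/S^\delta$ time, where $m_1$ is the number of fine edges.*

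PROOF. *Rounding.* Give each block a node, with an arc of capacity $m$ from its home and arcs to its destinations. Reverse these arcs on side $B$. Then $\theta$ and $f$ together form a circulation. The objective $\pi(\theta)+\varepsilon^{-q(d+1)}\Psi(f)$ is linear between consecutive integer flow values.

Apply (T2) to the fine part of each leaf. A non-terminal cannot meet exactly one non-integral edge, so the remaining forest consists of $O(|T_R|)$ paths. Along each path the fractional parts agree up to orientation. Treat each path as one edge and apply (T2) globally. A circulation whose non-integral edges form a forest is integral. We still have $\pi(\theta)\le\mathrm{OPT}+O(\varepsilon C)$, and now $\Psi(f)=O(\varepsilon^{q(d+1)}C)$.

*Pools.* Suppose that an $A$-pool forwards $N$ units but only $N'<N$ points have chosen it. Then $f$ carries at least $N-N'$ units on edges at this pool, all of scale at least $\Lambda_R/\varepsilon$. Switch $N-N'$ further members to the pool. For each of them, compensate by changing $f$ by one unit on at most two edges of its fine block. By (N1), doing this at all $A$-pools multiplies $\Psi(f)$ by $O(1)$ and adds $O(\Psi(f))$ to the price.

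*Moves.* Spread the units of $f$ on each edge as evenly as possible among the members of its block. This preserves $\Psi(f)$, since $\psi$ is linear between integers.

Suppose a unit on edge $e$ is assigned to member $x$, and let $b$ be the $B$-endpoint of the pair of $x$ in $M$. Replace the unit by two *half-edges* passing through $b$, each of weight $\ell_e$. The point $b$ is within $4\ell_e$ of every point of the regions of both ends of $e$. Here the region of a hub is $X\cup Y$, and that of a pool is its leaf.

Each $a\in A$ sends one unit to its chosen vertex, and each $b\in B$ draws one unit from its chosen vertex. Pair the entering and leaving units at every hub and pool. At an $A$-pool, forward only units that came directly from $A$. We obtain *moves* from points to points of $B$. Each $a$ starts one move, and each $b$ has one more entering move than leaving move.

Let $D_a=D_z$ if the move of $a$ passes through a hub $z$, and $D_a=0$ otherwise. Then $\sum_aD_a^q\le\pi(\theta)$. The length of a move is at most four times the weight of its half-edges, plus $D_a$ if it starts at $a$. Since $c_e\ge C/n$, there are $O(n)$ moves. Delete directed cycles by depth-first search.

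Let $X_b$ be the total weight of the half-edges at $b$. Suppose the edges contributing to it carry $k_e\ge1$ units for a member of the pair of $b$. Put $Z=\max_e\ell_ek_e^2$. Then $\ell_e\le Z$ and $\ell_ek_e\le\sqrt{\ell_eZ}$. There are $O(\varepsilon^{-d})$ such edges per scale, so a geometric sum gives $X_b=O(\varepsilon^{-d}Z)$. Since $r\ge2q$,
$$\|X\|_q=O(\varepsilon^{-d})\,\Psi(f)^{1/q}=O(\varepsilon C^{1/q}).$$

*Tokens.* Start a token with *excess* $0$ on the move of each $a$, and process $B$ in topological order. At $b$, keep an arriving token of largest excess, and call that excess $Y_b$. Send the other tokens along the leaving moves. Then add to each of these tokens, including the kept one, the weights of the half-edges it used at $b$. Match $b$ to the origin of the kept token.

By convexity, this step increases the sum of the $q$th powers of all excesses by at most $(Y_b+X_b)^q-Y_b^q$. The final sum is at least $\sum_bY_b^q$. Hence
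$$2\|Y\|_q^q\le\|Y+X\|_q^q,\qquad\text{so}\qquad\|Y\|_q\le\frac{\|X\|_q}{2^{1/q}-1}.$$
A matched pair satisfies $\|a-b\|\le D_a+4(Y_b+X_b)$. By Minkowski's inequality, the $q$th root of the cost is at most $\pi(\theta)^{1/q}+O(\varepsilon C^{1/q})$. ∎

## 4. ALGORITHM

The algorithm uses the following operations, which are implemented in Section 5. The first four act on a $\kappa$-bit network $G$ with $m\le2^\kappa$ edges and terminal set $T$. Each takes $m^{1+\gamma}\mathrm{poly}(\kappa)$ time, and $\beta=\mathrm{poly}(\kappa)$.

- SPARSIFY returns an $O(\kappa)$-bit network $H$ that contains $T$ and has $|T|\,\mathrm{poly}(\kappa)$ edges. On vectors supported on $T$, it satisfies $\mathrm{opt}_H/\beta\le\mathrm{opt}_G\le\beta\,\mathrm{opt}_H$.
- PUSH($\rho$), for an $O(\kappa)$-bit vector $\rho$, returns a cheapest flow $g$ such that $\tau=\rho-\partial g$ is supported on $T$, if one exists.
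- LIFT($\rho,\phi$), for a real potential $\phi$ on $H$ with $E_H(\phi)\le2^{O(\kappa)}$, returns a potential $\hat\phi$ on $G$ that equals $\phi/\beta$ on $T$ and satisfies
$$\beta\,\mathrm{val}_G(\hat\phi,\rho)\ge\Psi(g)+\langle\phi,\tau\rangle-\tfrac12E_H(\phi).\tag{3}$$
- ROUTE($\rho$), for any real demand $\rho$, returns a flow routing $\rho$ at cost $O(\mathrm{opt}(\rho))$.

Call an $O(\log n)$-bit network *coarse* if it has $\mathrm{poly}(\mu)n/S^\delta$ edges, each point owns $\mathrm{poly}(\mu)$ of them, and it satisfies the boundary bound of Lemma 3.

- SOLVE($\rho$), for a coarse network and an $O(\log n)$-bit demand, returns a potential of value $\Omega(\mathrm{opt}(\rho))$ and a flow routing $\rho$ at cost $O(\mathrm{opt}(\rho))$. It takes $O(n/S^{\delta/4})$ time if $c_0$ is large enough.

**Learning a choice.** We use exponential weights with a separate rate for each option, as in [8]. Property (N2) lets us clip large gains.

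**LEMMA 7.** *Consider a program of width $W$, and let $K\ge1$ and $0<\varepsilon,\zeta\le1$. There are a number of rounds $N=\mathrm{poly}(K,W,1/\varepsilon)\log(2/\zeta)$ and a deterministic rule that picks $\theta^t$ from the potentials $\phi^1,\dots,\phi^{t-1}$, such that for all potentials and every choice $\theta$,*
$$\frac1N\sum_{t=1}^N\Big[\pi(\theta^t)+K\langle\phi^t,\sigma(\theta^t)-\sigma(\theta)\rangle-E(\phi^t)\Big]\le(1+\varepsilon)\pi(\theta)+\zeta\pi_\Sigma.\tag{4}$$
*The choices $\theta^t$ have $O(\log(2KW/\zeta))$ bits. Apart from inner products, the time per option and round is polylogarithmic in the parameters and in the ratio of option prices within a block.*

PROOF. Put $\varepsilon'=\varepsilon/4$, $U=KW(4KW)^r$ and $y_j=(1-\varepsilon')K\langle\phi^t,\sigma_j\rangle$. Let $\bar y_j$ be $y_j$ clipped to $[-U\pi_j,U\pi_j]$. By (N2) with parameter $1/(2KW)$, summed over all options,
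$$\sum_j|y_j-\bar y_j|\le E(\phi^t)/2.\tag{5}$$

Now fix a block. Option $j$ gains $g_j=\pi_0-\pi_j-\bar y_j$, so $|g_j|\le3U\pi_j$. Let $G_j$ be its accumulated gain. Put $\eta=\varepsilon'/(9U^2)$, let $\zeta'$ be a small constant times $\zeta/U$, and define
$$F=\min_{\nu\ge0}\Big[\nu+\zeta'\sum_j\pi_je^{(\eta G_j-\nu)/\pi_j}\Big].$$
At the minimizing $\nu$, play $\theta_j^t=\zeta'e^{(\eta G_j-\nu)/\pi_j}$. These weights sum to at most $1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, a round increases $F$ by at most
$$\eta\sum_j\theta_j^tg_j+\eta\varepsilon'\pi(\theta^t).$$
Initially $F\le\zeta'\sum_j\pi_j$. At all times $F\ge0$ and $F\ge\eta G_j-\pi_j\ln(1/\zeta')$ for each $j$.

Take $N=\lceil\ln(1/\zeta')/(\eta\varepsilon')\rceil$, average the lower bounds on $F$ with the weights $\theta$, and sum over the blocks. This gives
$$\frac1N\sum_t\Big[(1-\varepsilon')\pi(\theta^t)+\sum_j(\theta_j^t-\theta_j)\bar y_j^t\Big]\le(1+\varepsilon')\pi(\theta)+\zeta'\pi_\Sigma.$$
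Computing each weight from below to within $\zeta'$, by bisection on $\nu$, adds $O(U\zeta'\pi_\Sigma)$ on the right. Apply (5) and divide by $1-\varepsilon'$ to obtain (4). ∎

Applying Lemma 7 to the whole program may require $\zeta=n^{-\Omega(1)}$, because $\theta^*$ may use only a tiny part of the network. We avoid this by paying the term $\zeta\pi_\Sigma$ only in the leaves that $\theta^*$ uses. Splitting regret between a decision and its sub-decisions is the idea behind counterfactual regret minimization [28].

**One stage.** Apply Lemma 4 to the current matching and build its program. Replace each $G_R$ by its sparsifier $H_R$. The resulting network $H$ is coarse. Operations on $G_R$ use its shortest length as the unit, so $\beta=\mathrm{polylog}(S)$. Put $K=2\beta\varepsilon^{-q(d+1)-1}$.

Each leaf runs Lemma 7 on its fine blocks, with multiplier $K\beta$. We take $\zeta=S^{-O(1)}$ small enough that, in every leaf, $\zeta\pi_\Sigma$ is at most $\varepsilon$ times the least option price. There are $\mathrm{poly}(\log S,1/\varepsilon)$ rounds, and each has four steps.

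1. Each leaf proposes a choice $\theta_R$. Let $\rho_R=\sigma(\theta_R)$, and obtain $g_R$ and $\tau_R$ from PUSH($\rho_R$).
2. Form the *inner program* on $H$. It contains all long and pool blocks, and one new block per leaf with short points. The default of the new block has the total default price of the leaf's fine blocks. Its only option has demand $\tau_R$ and price $\pi(\theta_R)+K\Psi(g_R)$.
3. Run Lemma 7 on the inner program, with multiplier $(1+\varepsilon)K$ and additive term at most $\varepsilon C$. Answer each choice $\theta'$ with the potential $\phi'$ from SOLVE($\sigma(\theta')$). Let $\bar\phi$ be the average of these potentials. Record the least value $V$ of
$$\pi(\theta')+(1+\varepsilon)K\,\mathrm{val}_H(\phi',\sigma(\theta')).$$
4. Answer the proposal of leaf $R$ with $\hat\phi_R=\mathrm{LIFT}(\rho_R,\bar\phi)$. If $E_{H_R}(\bar\phi)$ exceeds a suitable threshold $S^{O(1)}$ in the units of $G_R$, answer with $\hat\phi_R=0$ instead.

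The inner program has width $O(\beta/\varepsilon)$. Indeed, $\rho_R$ can be routed in $G_R$ at cost $O(\pi(\theta_R)/\varepsilon)$. Hence $\mathrm{opt}_{H_R}(\tau_R)$ is $O(\beta/\varepsilon)$ times the price of the new option. Its default price is also $O(\pi(\theta_R)/\varepsilon)$. So Step 3 makes $\mathrm{poly}(\mu)$ calls to SOLVE.

**LEMMA 8.** *A stage yields a perfect matching of cost $\mathrm{OPT}+O(\varepsilon C)$.*

PROOF. By (4) and the convexity of $E_H$, every inner choice $\theta'$ satisfies
$$\frac V{1+\varepsilon}\le\pi(\theta')+K\Big[\langle\bar\phi,\sigma(\theta')\rangle-\tfrac12E_H(\bar\phi)\Big]+\varepsilon C.\tag{6}$$

Let $\theta^*$ be as in Lemma 5, and let $\theta_R^*$ be its restriction to the fine blocks of $R$. The vector $\sigma_R^*=\sigma(\theta_R^*)$ is supported on $T_R$, because $\sigma(\theta^*)=0$. Let $\mathcal U$ be the set of leaves in which $\theta_R^*$ is not the default.

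In (6), let $\theta'$ agree with $\theta^*$ on the long and pool blocks and take the new option exactly for $R\in\mathcal U$. Then $\sigma(\theta')=\sum_{R\in\mathcal U}(\tau_R-\sigma_R^*)$. We claim that
$$\Psi(g_R)+\langle\bar\phi,\tau_R-\sigma_R^*\rangle-\tfrac12E_{H_R}(\bar\phi)\le\beta\big[\langle\hat\phi_R,\rho_R-\sigma_R^*\rangle-E_{G_R}(\hat\phi_R)\big].$$
If LIFT was called, this is (3). Otherwise (N2) bounds the left side by $S^{O(1)}-\frac14E_{H_R}(\bar\phi)$ in the units of $G_R$. This is negative for a large enough threshold. Substituting the claim into (6) gives
$$\frac V{1+\varepsilon}\le\pi(\theta^*)+\varepsilon C+\sum_{R\in\mathcal U}\Big[\pi(\theta_R)+K\beta\langle\hat\phi_R,\rho_R-\sigma_R^*\rangle-E_{G_R}(\hat\phi_R)-\pi(\theta_R^*)\Big].$$
For $R\in\mathcal U$, the integral choice $\theta_R^*$ pays for at least one whole option. By (4), the bracket of $R$ therefore averages at most $2\varepsilon\pi(\theta_R^*)$ over the rounds. Hence the least recorded $V$ is at most $\mathrm{OPT}+O(\varepsilon C)$.

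Take the round and the inner choice $\theta'$ that attain it, and let $x_R$ be the weight of the new option of $R$. Let $\theta$ use the weights $x_R\theta_R$ on fine blocks and agree with $\theta'$ elsewhere. Then
$$\pi(\theta)\le V,\qquad\sigma(\theta)=\sigma(\theta')+\sum_Rx_R\,\partial g_R .$$
Both $\sum_Rx_R\Psi(g_R)$ and $\mathrm{opt}_H(\sigma(\theta'))$ are $O(C/K)$.

Obtain a flow for $\sigma(\theta')$ from SOLVE, and use ROUTE to replace its part in each $H_R$ by a flow in $G_R$. Add $\sum_Rx_Rg_R$ and negate. The result $f$ satisfies $\partial f=-\sigma(\theta)$ and $\Psi(f)=O(\beta C/K)$, so Lemma 6 applies. ∎

**LEMMA 9.** *If $c_0$ is large enough, a perfect matching of cost $S^{O(1)}\mathrm{OPT}$ can be computed in $O(n\log n+nS^\gamma)$ time.*

PROOF. Assign each cluster to a leaf that contains one of its points. Each leaf that receives clusters selects, as its *site*, a point of these clusters that lies in it. Move all points of these clusters to the site. By (C1), each point $x$ moves by $O(\Lambda_x)$. By (C2), the collapsed instance has optimum $O(S^q)\,\mathrm{OPT}$.

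Run stages on the collapsed instance with long blocks only. A block consists of the points that share a site, a side and a home, and its edges are owned by the site. Lemma 4 is not needed, since Lemma 5 now holds with an optimal matching in place of $M'$. The network is already coarse. A stage therefore consists of one execution of Step 3, followed by Lemma 6. It takes $O(n)$ time, using radix sorting to form the blocks.

Every cost is $0$ or lies in $[1,n^{O(1)}]$. Starting from any matching, and stopping if the cost reaches $0$, we reach twice the collapsed optimum within $O(\log n)$ stages.

Return to the original points and keep the edges that join different sites. Different sites lie in different clusters, so by (C2) these edges lengthen by a factor $O(S)$. Apply Lemma 2, with constant accuracy, to each balanced cluster that meets no kept edge. Match the remaining points of each site arbitrarily.

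A cluster that is closed under $M^*$ and meets no kept edge costs $O(1)$ times its share of $\mathrm{OPT}$. Any other cluster costs $O(S\Lambda_x^q)$, apart from kept edges. It meets a kept edge or an edge of $M^*$ of length $\Omega(\Lambda_x/S)$, and we charge it to that edge. ∎

**Proof of Theorem 2.** Start with the matching of Lemma 9. By Lemmas 4 and 8, a stage replaces a matching of cost $w$ by one of cost $\mathrm{OPT}+O(\varepsilon w)$. After $O(\log S)$ stages, the cost is $(1+O(\varepsilon))\mathrm{OPT}$.

The work on coarse networks totals $\mathrm{poly}(\mu)n/S^{\delta/4}$. The degree is independent of $c_0$ because any fixed power of $\log S$ is $O(\mu)$. Choose $c_0$ so that this work is $O(n)$.

The remaining work, including the case $S\ge2n$, is
$$O(n\log n)+nS^\gamma\,\mathrm{poly}(\log S,1/\varepsilon).$$
For this part take $\gamma=1/(3c_0)$. The second term becomes $n\sqrt{\log n}\,\mathrm{poly}(1/\varepsilon)$. Since $xy\le x^2+y^2$, it is $O(n\log n+n\,\mathrm{poly}(1/\varepsilon))$. ∎

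## 5. DATA STRUCTURE

We first construct the sparsifier and then derive the other operations. The construction follows the ideas of sparsifiers with Steiner vertices [11] and of length-constrained expanders and their sparsifiers [14, 15]. It uses the cut-matching game [18], its entropy analysis [17], and isolating cuts [1, 21]. We need two further deterministic tools.

**(T3)** Given an unweighted multigraph with $m$ edges and $\eta\in(0,1]$, we can delete at most $\eta m$ edges so that every component has conductance at least $\eta/\mathrm{polylog}(m)$. This takes $O(m^{1+\gamma})$ time [12].

**(T4)** Given a graph with edge lengths and a radius $D$, we can find vertex sets of diameter $O(D\log m)$ such that every ball of radius $D$ lies in one of them and every vertex lies in $O(\log m)$ of them. This takes $m\,\mathrm{polylog}(m)$ time [5].

**Embeddings.** An *embedding* of a network $F$ in a network $F'$ maps each vertex to a distribution on vertices, fixing the terminals. It maps each edge to a random walk whose ends have the distributions of the edge's endpoints. The embedding has *quality* $\Gamma\ge1$ if:

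- every walk of an edge $e$ has length at most $\Gamma c_e$;
- $\sum_en_{ee'}u_e\le\Gamma u_{e'}$ for each edge $e'$ of $F'$, where $n_{ee'}$ is the expected number of times the walk of $e$ uses $e'$.

We write $F\preceq F'$ if $\mathrm{opt}_{F'}\le\mathrm{poly}(\kappa)\,\mathrm{opt}_F$ on vectors supported on the terminals.

**LEMMA 10.** *An embedding of quality $\mathrm{poly}(\kappa)$ implies $F\preceq F'$.*

PROOF. Send a flow $f$ along the walks to obtain $f'$. Jensen's inequality gives
$$\psi(|f'_{e'}|/u_{e'})\le\sum_e\frac{n_{ee'}u_e}{\Gamma u_{e'}}\,\psi(\Gamma|f_e|/u_e).$$
Multiplying by $c_{e'}u_{e'}$ and summing yields $\Psi(f')\le(2\Gamma)^r\Psi(f)$. ∎

Suppose vertices have weights $\omega>0$ of total $\Omega$. The *star* of a vertex set joins a new center to each member $x$ by an edge of capacity $\omega(x)$.

**LEMMA 11.** *Let $J$ have size $m\le2^{O(\kappa)}$, equal edge lengths, and total capacity at most $\mathrm{poly}(\kappa)\Omega$. Let $1\le1/\eta\le\mathrm{poly}(\kappa)$. In $m^{1+\gamma}\mathrm{poly}(\kappa)$ time we can partition the vertices so that the capacity between parts is at most $\eta\Omega$, and the stars of the parts, with the same edge length, embed in $J$ with quality $\mathrm{poly}(\kappa)$.*

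PROOF. Round capacities down to multiples of $\eta\Omega/(3m)$ and regard them as multiplicities. Apply (T3), deleting capacity at most $\eta\Omega/3$. Make a singleton of each vertex $x$ whose remaining incident capacity is below $\eta\omega(x)/3$. The other vertices of each component form a part. Each of these three steps accounts for at most $\eta\Omega/3$ of the capacity between parts.

Map the center of a singleton to its vertex. Map every other center to the stationary distribution of its component. By Cheeger's inequality, a lazy walk of $t=\mathrm{poly}(\kappa)$ steps reaches each vertex with at least half its stationary probability. Reweighting the walks by factors of at most $2$ makes the endpoint exactly stationary. Walks started in proportion to degree load the edges evenly, so the congestion is $O(t/\eta)$. ∎

**Ports.** Form $\hat G$ by replacing each edge of $G$ with copies of capacity $2^iu_e$ and length $2^{i(r-1)}c_e$, for $0\le i\le O(\kappa)$. In the next two lemmas, flows respect these capacities.

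A *port* $x$ is a new vertex attached to a vertex of $\hat G$, its *location*, by an edge of length $0$ and capacity $\omega(x)$. Fix a length $\lambda$. For a potential $\chi$, let $\xi_e(\chi)=(|\nabla_e\chi|-c_e/\lambda)_+$, where $\nabla_e\chi$ is the difference of $\chi$ across $e$.

For disjoint vertex sets $Y$ and $Y'$, let FLOW($Y,Y',\lambda$) maximize, over flows from $Y$ to $Y'$, the amount sent minus $\sum_ec_e|f_e|/\lambda$. Its dual minimizes $\sum_eu_e\xi_e(\chi)$ over $0\le\chi\le1$ with $\chi=1$ on $Y$ and $\chi=0$ on $Y'$. Both are solved by (T1). By complementary slackness, $\chi$ drops by at least $c_e/\lambda$ along each used edge, and edges with $\xi_e(\chi)>0$ are saturated. In particular, flow paths have length at most $\lambda$.

**LEMMA 12.** *Given $m\,\mathrm{poly}(\kappa)$ ports of total weight $\Omega$, we can compute the following in $m^{1+\gamma}\mathrm{poly}(\kappa)$ time.*

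*(i) A graph $J$ on the ports, whose edges are the paths of $O(\kappa^2)$ flows with path lengths at most $4\lambda$.*

*(ii) A partition of the ports whose stars embed in $J$ with quality $\mathrm{poly}(\kappa)$, when all their edges have equal length.*

*(iii) Disjoint vertex sets $U_P\supseteq P$, one per part $P$, and optimal solutions $f_P,\chi_P$ of FLOW from $P$ to the complement of $U_P$. The flows $f_P$ send at most $\Omega/2$ in total.*

PROOF. Let $k=O(\kappa)$ bits suffice to number the ports, and put $\eta=1/(16k)$. Start with $J$ empty. Partition $J$ by Lemma 11, cutting capacity at most $\eta\Omega/4$, and number the parts. For each bit, solve FLOW with parameter $4\lambda$ from the parts having bit $1$ to those having bit $0$. If some optimum is at least $\eta\Omega$, add the paths of that flow to $J$ as edges and repeat.

To bound the number of repetitions, give each port $x$ a distribution $p_x$, initially concentrated at $x$. When edges of capacities $u_{xy}$ are added, update
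$$p_x\leftarrow p_x+\sum_y\frac{u_{xy}}{2\omega(x)}(p_y-p_x).$$
By concavity and Pinsker's inequality, the $\omega$-weighted sum of the entropies grows by at least $\sum u_{xy}\,\mathrm{TV}(p_x,p_y)^2$.

Let $l_x$ be the mass of $p_x$ outside the current part of $x$, before the update. Each earlier edge raised $\sum_x\omega(x)l_x$ by at most its capacity, and only if it joins different current parts. Hence $\sum_x\omega(x)l_x\le\eta\Omega/4$. Each new edge joins different parts, so $\mathrm{TV}(p_x,p_y)^2\ge1-2(l_x+l_y)$. The weighted entropy thus grows by at least $\eta\Omega/2$. It never exceeds $O(\kappa\Omega)$, which proves (i) and (ii).

Let $\chi_1,\dots,\chi_k$ be the final dual solutions, and put
$$\tilde\chi_P=\big(1-2\max_i|\chi_i-\mathrm{bit}_i(P)|\big)_+ .$$
Let $U_P$ be the support of $\tilde\chi_P$. These sets are disjoint, so each edge meets at most two of them. With parameter $2\lambda$, the dual objectives of the $\tilde\chi_P$ therefore sum to at most $4k\eta\Omega=\Omega/4$.

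The paths of $f_P$ have length at most $\lambda$. So with parameter $2\lambda$, the objective of $f_P$ is at least half its amount. Weak duality gives (iii). The problems defining the $f_P$ have total size $m\,\mathrm{poly}(\kappa)$. ∎

**LEMMA 13.** *For a power of two $h=2^{\pm O(\kappa)}$, we can compute in $m^{1+\gamma}\mathrm{poly}(\kappa)$ time a network $J_h$ on $T$, with $m\,\mathrm{poly}(\kappa)$ edges of length $h$, that embeds in $\hat G$ with quality $\mathrm{poly}(\kappa)$. Moreover, take any weighted family of simple paths of length at most $h$ between terminals that respects the capacities of $\hat G$. If $F_h$ represents each path by an edge of length $h$ with the path's weight as capacity, then $F_h\preceq J_h$.*

PROOF. *Construction.* We use $L=O(\kappa)$ levels, with $L$ a power of two, and put $\lambda=2Lh$. Each port has a *root* in $T$. At level $0$, each terminal has one port, located and rooted at it, whose weight is the total capacity of $\hat G$.

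At each level apply Lemma 12. On each edge $v\to v'$ used by $f_P$, multiply the flow by $\chi_P(v)$. The resulting flow leaves $P$ and deposits at each vertex $v'$ the amount
$$\sum_{v\to v'}f_P(v,v')\,(\chi_P(v)-\chi_P(v')).$$
A deposit at another port is counted at that port's location. Decompose this flow by (T2). Each path from a port $x$ to a vertex $v'$ creates a port of the next level. Its *parent* is $x$, its location is $v'$, its weight is the amount of the path, and it inherits the root of $x$.

The children of $x$ weigh at most $\omega(x)$ in total, and $\Omega$ halves at each level. Each level increases the number of ports by $O(m\kappa)$ and their precision by $O(\kappa)$ bits. We choose $L$ so that the final weight is at most $u_0=2^{-2\kappa}$. By induction, all ports of level $i$ can send their weights to their roots simultaneously, with lengths at most $i\lambda$ and congestion at most $2i$.

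Let $J_h$ be the union of the graphs $J$ of all levels, with ports replaced by their roots. Also apply (T4) with radius $h+2L\lambda$. In each set, join one terminal to all its other terminals by edges of capacity $u_0$, and add these edges to $J_h$. The routes just described, together with shortest paths for the last edges, embed $J_h$ in $\hat G$ with quality $\mathrm{poly}(\kappa)$.

*Rerouting.* We embed $F_h$ in the stars of all levels together with the edges from (T4). By Lemma 12(ii), this suffices. At level $i$ we maintain a weighted family of paths between ports. Each has length at most $h$, and the load of every edge, including port edges, is at most $\alpha_i=(1-h/\lambda)^{-i}\le2$ times its capacity.

If the ends of a path lie in one part, connect them through its star and remove the path. Otherwise consider an end $x$, in a part $P$. The potential $\chi_P$ falls from $1$ to $0$ along the path, so the values $\xi_e(\chi_P)$ on it sum to at least $1-h/\lambda$. Pick an edge of the path with probability proportional to $\xi_e(\chi_P)$, and take its endpoint with the smaller $\chi_P$. Among the ports created there from $P$, pick one in proportion to weight.

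An edge is picked from $P$ with total weight at most $\alpha_{i+1}u_e\xi_e(\chi_P)$, and it is saturated by $f_P$. So each new port is picked with total weight at most $\alpha_{i+1}$ times its own.

Connect $x$ to the parent of the picked port through the star of $P$. Do the same at the other end, and keep the subpath between the two new locations. This maintains the invariant, and each star edge carries at most four times its capacity. Since a child has the root of its parent, the connections fit together once ports are replaced by roots.

After $L$ levels, the remaining paths weigh at most $u_0$. The roots of their ends are within distance $h+2L\lambda$, so two edges from (T4) connect them. Each original path has become a walk of $O(L)$ edges. ∎

**Implementing SPARSIFY.** Take the $O(\kappa)$ powers of two $h$ that cover the lengths of simple paths in $\hat G$. Apply Lemma 11 to each $J_h$, with $\omega$ the weighted degree and $\eta=1/4$. Put the resulting stars into $H$, and repeat on the edges between parts. Their capacity halves each time, so there are $\mathrm{poly}(\kappa)$ repetitions and $H$ has $|T|\,\mathrm{poly}(\kappa)$ edges.

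Each $J_h$ embeds in its stars, and they embed in $J_h$ and hence in $\hat G$. Round the capacities of $H$ up to $O(\kappa)$ bits, adding at most $2^{-\kappa}$ in total. With loop-erased walks, this raises the congestion in $\hat G$ by at most $1$. Thus $H\preceq\hat G$. Moving a flow from one copy of an edge to the edge itself does not raise its cost, so (N1) gives $\hat G\preceq G$.

Conversely, let $\rho$ be a terminal demand with $\|\rho\|_1\le Q$, and take an optimal flow in $G$. It is acyclic, so no edge carries more than $Q$. Put the flow of each edge on its smallest copy of sufficient capacity. The sum of length times flow is then $O(\mathrm{opt}_G(\rho))$. Decompose the flow into paths, group those with lengths in $(h/2,h]$, and apply Lemma 13. This gives $\mathrm{opt}_H(\rho)\le\mathrm{poly}(\kappa)\,\mathrm{opt}_G(\rho)$. Larger demands follow from (N3) in $G$ and (N1) in $H$.

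Let $\beta_0$ bound the loss in both directions, and put $\beta=8^{r+1}\beta_0+4$.

**Implementing PUSH, LIFT and ROUTE.** Only $O(\kappa)$ linear pieces of $\psi$ are relevant, so PUSH is one call to (T1) with the terminals identified.

For LIFT, the bound on $E_H(\phi)$ implies that $\phi$ varies by $2^{O(\kappa)}$ on each component. Adding a constant on a component changes both sides of (3) equally, so assume $|\phi|\le2^{O(\kappa)}$. On $T$, write $2\phi/\beta=\phi'+\phi''$, where $\phi'$ has $O(\kappa)$ bits and $|\phi''|\le\min_ec_e/4$. Set $\phi''=0$ off $T$.

Use (T1) to extend $\phi'$ so that $\mathrm{val}_G(\phi',\rho)$ is maximal. By duality, there is a flow $f$ with $\partial f=\rho$ off $T$ and
$$\mathrm{val}_G(\phi',\rho)=\Psi(f)+\langle\phi',\rho-\partial f\rangle.$$
Return $\hat\phi=(\phi'+\phi'')/2$. Since $E(\phi'')=0$ and $|\langle\phi'',\partial f\rangle|\le\Psi(f)/2$, convexity gives
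$$\beta\,\mathrm{val}_G(\hat\phi,\rho)\ge\tfrac\beta4\Psi(f)+\langle\phi,\tau\rangle+\langle\phi,\partial(g-f)\rangle.$$
We have $\Psi(g)\le\Psi(f)$, so $\mathrm{opt}_H(\partial(g-f))\le2^{r+1}\beta_0\Psi(f)$. Now (N2) with $t=1/2$ proves (3).

For ROUTE, scale $\rho$ so that $\|\rho\|_1$ is the nearest value in $[2^{-\kappa},Q]$. Below this range the optimal cost is linear, and above it (N3) applies, so scaling back loses a constant factor. Round the demand to $O(\kappa)$ bits, apply (T1), and route the rounding error along a spanning forest.

**Implementing SOLVE.** We restore a constant approximation factor at every level of a recursion, so that losses do not accumulate. Peng [23] uses a recursion of this kind for maximum flow.

**LEMMA 14.** *Suppose that a routine on a $\kappa$-bit network with $m\le2^\kappa$ edges returns, for each $O(\kappa)$-bit demand, a potential of value at least $\mathrm{opt}/\alpha$, where $\alpha=\mathrm{poly}(\kappa)$. Then, for a $\kappa$-bit demand $\rho$, $\mathrm{poly}(\kappa)$ calls and $m\,\mathrm{poly}(\kappa)$ further time yield a potential of value $\Omega(\mathrm{opt}(\rho))$ and a flow routing $\rho$ at cost $O(\mathrm{opt}(\rho))$. These two constants depend only on $r$.*

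PROOF. Assume $\rho\ne0$. Give each edge a block with default price $0$. Its options send $\pm2^iu_e$ units along the edge at price $c_eu_e\psi(2^i)$, for $0\le i\le I$, where $I=O(\kappa)$ is large. The width is $O(\kappa)$. A choice defines a flow that costs at most its price. Every flow with $|f_e|\le2^Iu_e$ arises with equality, and we call such flows *admissible*.

Run Lemma 7 with $\varepsilon=1$, $K=2^{r+2}\alpha$ and $\zeta\pi_\Sigma\le2^{-r-1}\mathrm{opt}(\rho)$. Let $\phi^t$ be the routine's answer for $\sigma(\theta^t)-\rho$, and let $\Phi$ be $-K/2$ times the average answer. Take the round minimizing $\pi(\theta^t)+K\,\mathrm{val}(\phi^t,\sigma(\theta^t)-\rho)$, and let $f_0$ be its flow. By (4), every admissible $f$ satisfies
$$\Psi(f_0)+2^{r+2}\mathrm{opt}(\rho-\partial f_0)\le2\big[\Psi(f)+\langle\Phi,\rho-\partial f\rangle\big]+2^{-r-1}\mathrm{opt}(\rho).\tag{7}$$

By (N1), the left side is at least $2^{-r}\mathrm{opt}(\rho)$. So the bracket is at least $2^{-r-2}\mathrm{opt}(\rho)$ for all admissible $f$. Taking $f$ to be twice an optimal flow shows that $\langle\Phi,\rho\rangle\le2^r\mathrm{opt}(\rho)$. Hence $\langle\Phi,\partial f\rangle-\Psi(f)\le2^r\mathrm{opt}(\rho)$ for all admissible $f$.

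If the maximum defining $E(\Phi)$ needed more than $2^Iu_e$ units on some edge, then $2^{I-1}u_e$ units on that edge alone would violate this bound. So an admissible flow attains $E(\Phi)$, and $\mathrm{val}(\Phi,\rho)\ge2^{-r-2}\mathrm{opt}(\rho)$.

Taking $f$ optimal in (7) gives $\Psi(f_0)\le3\,\mathrm{opt}(\rho)$ and $\mathrm{opt}(\rho-\partial f_0)\le2^{-r}\mathrm{opt}(\rho)$. Repeat on the residual demand until it is small enough to be routed along a spanning forest at cost $O(\mathrm{opt}(\rho))$. This takes $O(\kappa)$ repetitions, and one precision of $O(\kappa)$ bits serves them all. The flows $f_i$ obtained satisfy
$$\Psi\Big(\sum_if_i\Big)\le\sum_i2^{-i-1}\Psi(2^{i+1}f_i)=O(\mathrm{opt}(\rho)).\qquad∎$$

**LEMMA 15.** *SOLVE can be implemented in $O(n/S^{\delta/4})$ time if $c_0$ is large enough.*

PROOF. Here we use $\gamma=\delta/4$. Let $G_0$ be the coarse network. Obtain $G_{j+1}$ from $G_j$ by sparsifying the part belonging to each $(j+1)$-cell, with its boundary vertices as terminals. Each part has $\mathrm{poly}(\mu)s_{j+1}$ edges, and $G_j$ has $\mathrm{poly}(\mu)n/s_j^\delta$ edges. After $O(\log\log n)$ levels, the only cell is the root and the network is empty. Bit lengths grow by a constant factor per level, so they remain $\mathrm{polylog}(n)$.

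Given a demand $\rho$ on $G_j$, assign each vertex's demand to one part containing it, and call PUSH on every part. Let $g$ and $\tau$ be the sums of the results. Solve $\tau$ recursively on $G_{j+1}$ to get a potential $\phi$. Its value is nonnegative, so (N2) gives $E(\phi)=O(\mathrm{opt}(\tau))$, and we may call LIFT on every part.

The lifted potentials agree on shared vertices. Summing (3) and using (N1),
$$\beta\,\mathrm{val}_{G_j}(\hat\phi,\rho)\ge\Psi(g)+\mathrm{val}_{G_{j+1}}(\phi,\tau)=\Omega\big(\mathrm{opt}_{G_j}(\rho)/\beta\big).$$
Lemma 14 now restores a constant factor.

The time $t_j$ of a call on $G_j$ therefore satisfies
$$t_j\le\mu^{c_1}\big(t_{j+1}+ns_j^{-\delta}s_{j+1}^{\gamma}\big)=\mu^{c_1}\big(t_{j+1}+ns_j^{-\delta/2}\big),$$
with $c_1$ independent of $c_0$. If $S^{\delta/4}\ge\mu^{c_1}$, then $\mu^{c_1(j+1)}\le s_j^{\delta/4}$. Hence $t_0\le n\sum_js_j^{-\delta/4}=O(n/S^{\delta/4})$. Building the networks $G_j$ obeys the same bound. ∎

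## 6. CONCLUSION

We have shown that, for fixed $d$, $q$ and $\varepsilon$, approximate geometric bipartite matching under the $q$th power of an $L_p$-distance takes only as long as sorting, up to a constant factor. The exponent of $1/\varepsilon$ in our bound is large, and we have not tried to reduce it. Two questions remain.

- Does the same bound hold for bottleneck matching, where $q=\infty$? Our clipping argument needs a finite exponent.
- For $q>1$ and polynomially bounded integer coordinates, can the term $n\log n$ be removed?
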